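# Graph Convolution Network based Recommender Systems: A Short Proof of the Learning Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Lian, Wu and Chen (NeurIPS 2022) bounded the generalization gap of recommenders built on Graph Convolution Networks (GCNs), in inductive and transductive learning. Their proof passes through covering numbers, two kinds of Rademacher complexity, and chaining. We give a short proof that treats both settings together and needs only Hoeffding's lemma and Markov's inequality. The idea is that if one choice of weights has a large gap, then so does a shrunken copy of the whole weight ball, whose volume is known exactly. The resulting bound holds for all parameter values and all train–test splits. It yields the original inequalities with their stated constants, apart from two degenerate regimes in which we show that those inequalities can be false.

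## 1 Introduction

A GCN-based recommender embeds users and items by passing messages along their interaction graph, and is trained on finitely many observed preferences. A learning guarantee limits how much worse it can perform on unseen preferences. This paper gives an elementary proof of the guarantee of Deng et al. [1, Theorem 1].

**GCN-based Recommendation.** NGCF [2] combines linear aggregation with element-wise products of neighboring embeddings, whereas LightGCN [3] keeps only the aggregation. Deng et al. [1] analyzed the NGCF update. They bound its sensitivity to the weights and convert this into a covering number. They then apply a Rademacher risk bound, a contraction lemma and Dudley's entropy integral. For transductive learning they repeat these steps in the framework of [7], which requires new versions of Massart's lemma and of chaining. We know of no other proof of their theorem.

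**Generalization Analysis for GNNs.** Weight perturbation estimates also underlie the covering arguments of [4, 5] and the PAC-Bayes bounds of [6]. More recent work studies robustness in node and link prediction [8], learning from one large random graph [9], and partially observed networks [10], under different models and assumptions.

The ingredients of our proof are classical. Integrating an exponential moment over the parameters is the basic step of PAC-Bayes theory [11, 12]. Shrinking a convex set towards one of its points comes from Blum and Kalai's analysis of universal portfolios [13]. The martingale for sampling without replacement goes back to Serfling [14], and such martingales are used for transductive bounds in [7, 15].

**Contributions and paper structure.**

1) In Section 3 we obtain one bound for both learning settings under the assumptions of [1]. Its proof consists of a recursion over layers, an exponential moment for a fixed model, and a volume comparison.

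2) In Section 4 we recover the two inequalities of [1] in their original form. This uses a numerical inequality on which the original proof also relies and, in the transductive case, a split that is not extremely unbalanced.

3) We show by example that neither restriction can simply be removed from the original form. The bound of Section 3 needs neither.

Appendices A–C contain the complete proof of the main bound. Appendix D proves the results of Section 4.

## 2 Preliminary

### 2.1 Problem Formulation

Let $\mathcal U$ and $\mathcal I$ be finite sets of users and items. A recommender is a function $f:\mathcal U\times\mathcal I\to\mathbb R$. An example is a triplet $(z,z',y)$ of two user–item pairs and a label $y\in\{-1,+1\}$, and its loss is $\ell(y(f(z)-f(z')))$. We write $\hat{\mathcal L}_m(f)$ for the mean loss on the $m$ training examples.

### 2.2 GCN-based Recommendation

As in [1], the bipartite interaction graph and the node features $x_v\in\mathbb R^d$ are fixed. The graph filter $\tilde A=(\tilde a_{vw})$ has nonzero entries only between users and items, and $\gamma=\max_v\sum_w|\tilde a_{vw}|$. The parameters are two $d\times d$ matrices $W=(W_1,W_2)$, shared by all $L$ layers. Starting from $h_v^0=x_v$, the network computes

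$$
h_v^{l+1}=\phi\Big(W_1h_v^l+\sum_w\tilde a_{vw}\big(W_1h_w^l+W_2(h_w^l\odot h_v^l)\big)\Big). \tag{1}
$$

The score of user $v$ and item $w$ is $f(v,w)=\langle h_v^L,h_w^L\rangle$.

## 3 Generalization for GCN-based Recommender Systems

Section 3.1 measures how the scores depend on the weights. Section 3.2 turns this into a uniform bound.

**Assumptions.** We keep those of [1], with all constants positive.

- The loss $\ell:\mathbb R\to[-B,B]$ is $C_\ell$-Lipschitz.
- The activation $\phi$ acts entrywise, is $C_\phi$-Lipschitz, and satisfies $\phi(0)=0$.
- User and item features have Euclidean norm at most $B_u$ and $B_i$, respectively.
- Every model in the class $\mathcal F$ has the form (1), with $\|W_1\|_2\le B_1$, $\|W_2\|_2\le B_2$, and $\|h_v^l\|_\infty\le b$ at all nodes and layers. As in the proof in [1], this includes the input layer.

Throughout, put

$$
\mathcal C=C_\phi\big[(\gamma+1)B_1+\gamma bB_2\big],\qquad R=\mathcal C^{2L}(B_u+B_i)^2 .
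$$

### 3.1 Weight Sensitivity of GCN-based Recommender Systems

Let $\Theta\subset\mathbb R^{2d^2}$ be the unit ball of the norm

$$
\|W\|=\max\{\|W_1\|_2/B_1,\ \|W_2\|_2/B_2\}.
$$

For $W\in\Theta$, define $f_W$ by (1), with both factors of the product $\odot$ clipped entrywise to $[-b,b]$. Clipping has no effect on the models in $\mathcal F$, so $\mathcal F\subseteq\{f_W:W\in\Theta\}$. We may therefore work on the whole convex set $\Theta$.

**Lemma 1 (Weight sensitivity).** *With $\kappa=2^L-1$, all $W,W'\in\Theta$ and all pairs $z$ satisfy*

$$
|f_W(z)|\le R/4,\qquad |f_W(z)-f_{W'}(z)|\le\kappa R\,\|W-W'\|. \tag{2}
$$

**Remark 1.** This estimate corresponds to Steps 1–3 of [1, Appendix B], from which we take the idea of adding the largest user norm to the largest item norm. Treating that sum as a norm on the entire hidden state removes the separate user and item calculations.

### 3.2 Generalization Bound for Inductive & Transductive Learning

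Each setting is described by a gap $G(f)$, a sample size $n$ and a variance factor $\sigma^2$.

**Inductive Learning.** The training examples are i.i.d. from a distribution $\mathcal D$, and $\mathcal L(f)$ is the expected loss under $\mathcal D$. Put

$$
G(f)=\mathcal L(f)-\hat{\mathcal L}_m(f),\qquad n=m,\qquad \sigma^2=1/m .
$$

**Transductive Learning.** A fixed set of $m+u$ examples is split uniformly at random into $m$ training and $u$ test examples, and $\mathcal L_u(f)$ is the mean test loss. Put

$$
G(f)=\mathcal L_u(f)-\hat{\mathcal L}_m(f),\qquad n=m+u,\qquad \sigma^2=Q_1Q_2,
$$

where, as in [1, 7],

$$
Q_1=\frac1m+\frac1u,\qquad Q_2=\frac{n}{(n-\frac12)\big(1-\frac1{2\max(m,u)}\big)}\le\frac83 .
$$

**Lemma 2 (A single model).** *If the losses of a fixed model $f$ lie in an interval of length $r$, then in either setting*

$$
\mathbb E\,e^{\lambda G(f)}\le e^{\lambda^2\sigma^2r^2/8}\qquad\text{for all }\lambda\in\mathbb R .
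$$

Averaging this inequality over $\Theta$ gives the main result.

**Theorem 1 (Generalization bound).** *Let $\delta\in(0,1)$, and let $\kappa>0$ be any constant for which (2) holds, for example $2^L-1$. In either setting, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
G(f)\le\sigma C_\ell R\,d\sqrt{\log(1+8n\kappa R)}+\frac{C_\ell}{n}+\sigma B\sqrt{2\log(1/\delta)} . \tag{3}
$$

**Remark 2.** The gap is nearly constant on the set $(1-t)W+t\Theta$ when $t$ is small. This set occupies exactly the fraction $t^{2d^2}$ of $\Theta$, even if $W$ is on the boundary. A large gap at one point therefore forces a large average of $e^{\lambda G}$, which Lemma 2 makes unlikely. No net has to be constructed or counted, and the sampling scheme enters only through Lemma 2.

## 4 The Guarantee in Its Original Form

Define

$$
M=C_\phi\mathcal C^{2L-1}(B_u+B_i)^2\sum_{j=0}^{L-1}(2\mathcal C)^j,\qquad \Lambda=8nM(\gamma+1)\sqrt{dB_1B_2b}.
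$$

Theorem 1 of [1] asserts that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
G(f)\le\frac{24C_\ell}{\sqrt m}R\,d\sqrt{2\log\Lambda}+\frac{16C_\ell}{m}+4B\sqrt{\frac{2\log(4/\delta)}{m}} \tag{I}
$$

in inductive learning, and

$$
G(f)\le\frac{24C_\ell}{\sqrt n}R\,d\sqrt{2\log\Lambda}+\frac{4C_\ell\sqrt{2mu}}{n^2}+Bc_0Q_1\sqrt{\min(m,u)}+2B\sqrt{\frac{Q_1Q_2}{2}\log\frac1\delta} \tag{T}
$$

in transductive learning. Here $c_0=\sqrt{32\log(4e)/3}$.

Some condition on $\Lambda$ is implicit, since $\log\Lambda$ is negative for small $B_2$. To identify it, put

$$
p_1=4n\sqrt d\,M(\gamma+1)B_1,\qquad p_2=4n\sqrt d\,M\gamma bB_2 .
$$

The original proof arrives at $\Lambda$ by simplifying its covering estimate at radius $n^{-1/2}$ with the inequality

$$
(1+p_1)(1+p_2)\le4p_1p_2 . \tag{N}
$$

This holds when $\min(p_1,p_2)\ge1$, and so for every fixed model class once $n$ is large enough. Lemma 1 of [1] has a maximum in place of this minimum, which does not suffice.

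**Corollary 1 (Original form).** *Assume (N). In either setting and for every split, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
G(f)\le\sqrt6\,\sigma C_\ell R\,d\sqrt{2\log\Lambda}+\frac{C_\ell}{n}+\sigma B\sqrt{2\log(1/\delta)} . \tag{4}
$$

*In particular, (I) holds, even with $\sqrt6$ in place of $24$. If $32mu\ge n^2$, then (T) holds, even without its $c_0$ term.*

The condition $32mu\ge n^2$ is met whenever each part contains at least $1/30$ of the examples.

**Proposition 1 (Degenerate regimes).** *For every $\delta\in(0,1)$ there are instances satisfying the assumptions of Section 3 in which*

*(a) $\Lambda\ge1$, but (I) fails with probability one;*

*(b) (N) holds, but (T) fails with probability one.*

**Role of the logarithm.** In (a), a very small $B_2$ cancels the complexity term of (I), although $W_1$ alone can still memorize the sample. The logarithm in (3) does not have this defect.

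**Role of the split.** In (b), enlarging the test set sends the complexity term of (T) to zero while the training size stays fixed. The cause is that the transductive complexity is normalized by $1/m+1/u$ in [1, Definition D.1], but by $1/(m+u)$ in the proof of [1, Lemma D.4]. Bounds (3) and (4) carry the factor $\sigma\asymp\sqrt{1/m+1/u}$ and are valid for all splits.

## 5 Conclusion and Future Work

The inductive and transductive guarantees for GCN-based recommenders follow from one Lipschitz estimate and one average over the weight ball. The argument also improves the constants and corrects the statement in two degenerate regimes. The architecture enters the proof of Theorem 1 only through (2) and the dimension of $\Theta$, so the argument applies to other update rules with such an estimate. Like [1], we treat the graph as fixed. Allowing it to depend on the training sample would require a further argument.

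## A Proof of Lemma 1

*Proof.* For a matrix $H$ with one row $h_v$ per node, let $\bar H$ be its entrywise clipping to $[-b,b]$, and put

$$
\|H\|_\circ=\max_{v\in\mathcal U}\|h_v\|_2+\max_{v\in\mathcal I}\|h_v\|_2 .
$$

A layer is the map $H\mapsto\phi(\Psi_W(H))$, where

$$
\Psi_W(H)=(H+\tilde AH)W_1^T+(\bar H\odot\tilde A\bar H)W_2^T .
$$

**Step 1: One layer.** Since $\tilde A$ exchanges users and items, $\|\tilde AH\|_\circ\le\gamma\|H\|_\circ$. Clipping is 1-Lipschitz and fixes $0$. The entries of $\bar H$ and $\tilde A\bar H$ are at most $b$ and $\gamma b$ in absolute value. Hence $\bar H\odot\tilde A\bar H$ has norm at most $\gamma b\|H\|_\circ$ and, changing one factor at a time, is $2\gamma b$-Lipschitz in $H$. For every $W$ this gives

$$
\begin{aligned}
C_\phi\|\Psi_W(H)\|_\circ&\le\mathcal C\,\|W\|\,\|H\|_\circ,\\
C_\phi\|\Psi_W(H)-\Psi_W(H')\|_\circ&\le2\mathcal C\,\|W\|\,\|H-H'\|_\circ .
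\end{aligned} \tag{5}
$$

**Step 2: All layers.** Let $H^l,H'^l$ be the states for $W,W'\in\Theta$. Put $T=B_u+B_i$ and $\Delta_l=\|H^l-H'^l\|_\circ$. By (5) and $\phi(0)=0$, both states have norm at most $\mathcal C^l\|H^0\|_\circ\le\mathcal C^lT$. Since $\Psi_W$ is linear in $W$,

$$
\Psi_W(H)-\Psi_{W'}(H')=\Psi_{W-W'}(H)+\big(\Psi_{W'}(H)-\Psi_{W'}(H')\big).
$$

Thus (5) gives $\Delta_{l+1}\le\mathcal C^{l+1}T\|W-W'\|+2\mathcal C\Delta_l$. As $\Delta_0=0$, induction yields

$$
\Delta_l\le(2^l-1)\,\mathcal C^lT\,\|W-W'\|.
$$

**Step 3: Scores.** For $z=(v,w)$ we have $|f_W(z)|\le\|h_v^L\|_2\|h_w^L\|_2\le\frac14\|H^L\|_\circ^2\le R/4$. Changing one factor of the inner product at a time gives

$$
|f_W(z)-f_{W'}(z)|\le\mathcal C^LT\Delta_L\le(2^L-1)R\,\|W-W'\|.\qquad\square
$$

## B Proof of Lemma 2

We use Hoeffding's lemma [16]: if $X$ has mean zero and lies in an interval of length $s$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/8}$ for all real $\lambda$.

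*Proof.* In inductive learning, $G(f)$ is a sum of $m$ independent centered variables, each in an interval of length $r/m$. Multiplying their exponential moments proves the claim.

In transductive learning, let $k=\min(m,u)$ and $K=n-k$. Draw the smaller part one example at a time. Let $X_j$ be the loss of the $j$-th draw, and let $Z_j$ be the mean loss of the $n-j$ examples that remain. Then

$$
Z_j-Z_{j-1}=\frac{Z_{j-1}-X_j}{n-j},\qquad G(f)=\pm\frac nk(Z_k-Z_0),
$$

where the sign depends only on which part is drawn. Given the earlier draws, $X_j$ has mean $Z_{j-1}$. The $j$-th increment is therefore conditionally centered and lies in an interval of length $r/(n-j)$. Applying Hoeffding's lemma conditionally for $j=k,\dots,1$ proves the claim, because

$$
\frac{n^2}{k^2}\sum_{i=K}^{n-1}\frac1{i^2}
\le\frac{n^2}{k^2}\sum_{i=K}^{n-1}\Big(\frac1{i-\frac12}-\frac1{i+\frac12}\Big)
=\frac{n^2}{k(K-\frac12)(n-\frac12)}=Q_1Q_2 .\qquad\square
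$$

## C Proof of Theorem 1

*Proof.* Write $G(W)=G(f_W)$. By (2), the argument of $\ell$ lies in $[-R/2,R/2]$, so all losses lie in an interval of length $r=\min(C_\ell R,2B)$. A loss involves two scores and the gap is a difference of two mean losses. Hence, for every sample, $G$ is $4C_\ell\kappa R$-Lipschitz on $\Theta$.

**Step 1: Average over the weights.** Let $\mu$ be the uniform probability measure on $\Theta$, and fix $\lambda>0$. Integrate Lemma 2 against $\mu$ and apply Markov's inequality. With probability at least $1-\delta$,

$$
\int_\Theta e^{\lambda G}\,d\mu\le\delta^{-1}e^{\lambda^2\sigma^2r^2/8}. \tag{6}
$$

**Step 2: Shrink the ball.** Put $t=1/(1+8n\kappa R)$ and take any $W\in\Theta$. The set $(1-t)W+t\Theta$ lies in $\Theta$ by convexity and has measure $t^{2d^2}$. Its points are within distance $2t$ of $W$, so on this set $G\ge G(W)-8tC_\ell\kappa R\ge G(W)-C_\ell/n$. Therefore

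$$
t^{2d^2}e^{\lambda(G(W)-C_\ell/n)}\le\int_\Theta e^{\lambda G}\,d\mu .
$$

Let $E=2d^2\log(1/t)+\log(1/\delta)$ and choose $\lambda=\sqrt{8E}/(\sigma r)$, which does not depend on the sample. On the event (6), every $W\in\Theta$ satisfies

$$
G(W)-\frac{C_\ell}n\le\frac E\lambda+\frac{\lambda\sigma^2r^2}8=\sigma r\sqrt{E/2}
\le\sigma r\,d\sqrt{\log(1/t)}+\sigma r\sqrt{\tfrac12\log(1/\delta)} .
$$

Using $r\le C_\ell R$ in the first term and $r\le2B$ in the second gives (3). $\square$

## D Proofs of Section 4

### D.1 Proof of Corollary 1

The task is to compare the logarithm in (3) with $\log\Lambda$. Small $\mathcal C$ needs separate attention, because the geometric sum in $M$ is then much smaller than $2^L-1$. The solution of the recursion in [1, Eq. 17] tacitly takes $\mathcal C\ge1$. We cover all $\mathcal C>0$.

*Proof.* Put $\Gamma=\sum_{j<L}(2\mathcal C)^j\ge1$ and $p=p_1+p_2=4n\sqrt d\,R\,\Gamma$. Condition (N) says that $3p_1p_2\ge1+p$. Hence

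$$
p_2>\tfrac13,\qquad \Lambda^2\ge4p_1p_2\ge\tfrac43(1+p).
$$

If $nR<1$, then $G(f)\le C_\ell R<C_\ell/n$ and (4) is immediate. So assume $nR\ge1$. Then $p\ge4\max\{\sqrt d,\,nR,\,\Gamma\}$. It suffices to show that (2) holds with some $\kappa\le40p^3$, since then

$$
1+8n\kappa R\le1+80p^4\le1+5p^6\le\Lambda^{12},
$$

and (3) implies (4).

**(Case 1) $\mathcal C\ge2^{-1/2}$.** Here $2^L-1\le\sum_{j<L}(2\mathcal C)^{2j}\le\Gamma^2\le p^2$, so Lemma 1 is enough.

**(Case 2) $\mathcal C<2^{-1/2}$.** Here the hidden states decay. Put

$$
\beta=\frac{p_2}{p}=\frac{C_\phi\gamma bB_2}{\mathcal C},\qquad l_0=\lceil\log_2(64d)\rceil .
$$

Since $\|H^l\|_\circ\le\mathcal C^l\|H^0\|_\circ\le2^{-l/2}\cdot2\sqrt d\,b$, all entries of $H^l$ are at most $b/4$ in absolute value when $l\ge l_0$, for every $W\in\Theta$. For such states, Step 1 of Appendix A applies with $b/4$ in place of $b$. Both constants $\mathcal C$ and $2\mathcal C$ in (5) may then be replaced by $\mathcal C(1-\beta/2)$.

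Set $a_l=2$ for $l<l_0$ and $a_l=1-\beta/2$ otherwise. Step 2 of Appendix A becomes

$$
\|H^{l+1}\|_\circ\le\mathcal Ca_l\|H^l\|_\circ,\qquad
\Delta_{l+1}\le\mathcal Ca_l\big(\Delta_l+\|H^l\|_\circ\|W-W'\|\big).
$$

By induction and Step 3, (2) holds with $\kappa=L\prod_{l<L}a_l$. With $j=\max(L-l_0,0)$,

$$
\kappa\le2^{l_0}(l_0+j)e^{-\beta j/2}\le2^{l_0}(l_0+1/\beta)\le8p^2(2p+3p)=40p^3 .
$$

The last inequality uses $2^{l_0}\le128d\le8p^2$, $l_0\le7+\log_2d\le8\sqrt d\le2p$, and $1/\beta<3p$. This proves (4).

For $\sigma^2=1/m$, (4) implies (I) term by term. In transductive learning with $32mu\ge n^2$,

$$
6\sigma^2=\frac{6Q_2\,n}{mu}\le\frac{512}{n}<\frac{24^2}{n},\qquad \frac1n\le\frac{4\sqrt{2mu}}{n^2}.
$$

The last terms of (4) and (T) are equal, so (4) implies (T). $\square$

### D.2 Proof of Proposition 1

*Proof.* Let $d=2m$. Take $d$ users and $d$ items, join user $j$ only to item $j$ with weight $1$, and give both the $j$-th standard basis vector as feature. Let $L=1$, $\phi(s)=s$, and $\ell(s)=\min\{1,\max\{0,1-s\}\}$. The assumptions hold on the whole weight ball with

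$$
\gamma=B_u=B_i=C_\phi=C_\ell=B=1,\qquad B_1=\tfrac12,\qquad b=2,\qquad 0<B_2\le1 .
$$

Let example $j$ be $((j,j),(j,j+1),+1)$, with indices modulo $d$.

Given a training set, let $J$ be the set of indices that occur in it, so $|J|\le d/2$. Take $W_2=0$, and let $W_1$ be one half of the coordinate projection onto $J$. This model has loss $0$ on example $j$ if $j\in J$, and loss $1$ otherwise. In particular its training loss is $0$.

(a) Let $\mathcal D$ be uniform on the $d$ examples. For every training set, the model above has gap at least $1/2$. Here $\Lambda=64m(1+2B_2)\sqrt{dB_2}$, so by continuity some $B_2\in(0,1)$ gives $\Lambda=1$. The right side of (I) is then $16/m+4\sqrt{2\log(4/\delta)/m}$, which is below $1/2$ for large $m$.

(b) Let $B_2=1$. Take $N$ disjoint copies of the graph with the same features, and let the full sample consist of all $n=Nd$ examples. Then $p_1,p_2\ge1$, so (N) holds. For every split, at least $n/2$ examples have index outside $J$, and all of them are test examples. The gap is again at least $1/2$.

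As $N\to\infty$ with $m$ fixed, the right side of (T) tends to

$$
\frac{c_0+\sqrt{2\log(1/\delta)}}{\sqrt m}.
$$

Choosing first $m$ and then $N$ large makes the right side of (T) smaller than $1/2$. $\square$
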